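# The Precision of a Union of Precise Labeling Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive weak supervision builds a training set from rules that an annotator approves one at a time. In the Darwin system of Galhotra, Golshan and Tan, a rule is approved when about 80% of the sentences it covers are positive, and every sentence covered by an approved rule is labeled positive. The annotator thus checks the rules, while the classifier learns from their union. We ask how precise that union must be.

We answer this for conjunctions of at most $k$ conditions on independent attributes, with arbitrary labels and any number of rules. For every fixed approval threshold below 1, the worst-case precision of the union is $(1-1/e)^{k+O(\sqrt k)}$. A precise union is guaranteed only when the error allowed per rule falls to about $e^{-k}$, and we find the exact exponent on both sides of this transition. Regular expressions over tokens also lose precision exponentially in their length, whereas contiguous phrases lose only a constant factor. As a by-product, we show that $4$ is the optimal base for compressing a decision list of width $k$ to a sublist.

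## 1. Introduction

Verifying a labeling rule takes less effort than writing one. Darwin [1] exploits this by drawing candidate heuristics from a grammar and asking an oracle whether each is adequately precise. Its objective is the recall of the union $P$ of the accepted heuristics. Precision is left out of the objective, because accepted heuristics have precision at least $0.8$ and the labels can be de-noised later. However, $P$ need not inherit the precision of its parts.

**Example 1.** A corpus of 256 hotel messages contains each combination of eight cue words (*shuttle*, *airport*, and so on) exactly once. A message is positive if it has at least five cue words. Each of the 56 conjunctions of three cue words covers 32 messages, of which 26 are positive, so the oracle accepts all of them. Their union has perfect recall. It contains 219 messages, of which 93 are positive, so its precision is 42%.

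The words here are independent and the oracle makes no mistakes. The loss arises because the heuristics share their true positives more than their false positives. The usual estimates do not say how large it can be:

- **A union bound** deteriorates with the number of heuristics.
- **Classical maximal inequalities** for products deteriorate with the dimension, which here is the size of the vocabulary.
- **Label models** add assumptions on how heuristics depend on each other given the label, which the oracle does not check.

Our contributions are as follows.

- For conjunctions of length $k$ and any fixed threshold, the worst-case precision is $(1-1/e)^{k+O(\sqrt k)}$. The base is the same for a threshold of 80% and of 99.9%.
- If each heuristic may have error rate $e^{-sk}$, the worst-case precision tends to $0$ for $s<1$ and to $1$ for $s>1$. We determine the exponential rate for every $s\ne1$.
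- For TokensRegex, the regular-expression grammar of [1], the worst-case precision is $2^{-\Theta(k)}$, even with some dependence between tokens. For phrases over independent tokens, the guarantee does not depend on their length.
- Over uniform bits, $4^{k+o(k)}$ members of any list of conjunctions preserve 99% of its coverage, and the base $4$ is optimal. This determines, for sublists, the constant left unspecified by Lovett, Wu and Zhang [2].

We first define the problem, then present the analysis and some numerical instances.

## 2. Preliminaries & Problem Definition

A corpus is a probability distribution $\mu$ on a finite set $\Omega$ of sentences. The set $P^*\subseteq\Omega$ of positives is arbitrary. The precision of a set $A$ is $\operatorname{prec}(A)=\mu(A\cap P^*)/\mu(A)$. As in [1], $C_r$ is the set of sentences that satisfy the heuristic $r$, and we assume $\mu(C_r)>0$.

**Definition 1 (Oracle).** The oracle with threshold $\tau\in(0,1)$ accepts $r$ if $\operatorname{prec}(C_r)\ge\tau$. We write $\delta=1-\tau$.

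For a nonempty set $R$ of accepted heuristics, let $P=\bigcup_{r\in R}C_r$ and $Q=P\cap P^*$. Thus $\operatorname{prec}(P)=\mu(Q)/\mu(P)$.

**Heuristic search space.** Our main result concerns the following heuristics.

**Definition 2 (Conjunctions).** A corpus has *independent attributes* if a sentence is a vector $X=(X_1,\dots,X_d)$ of independent, finitely valued coordinates. A *conjunction* $r$ prescribes the values of a set $S_r$ of coordinates. Its length is $|r|=|S_r|$.

When $X_i$ records whether word $i$ occurs, this includes the heuristics that Darwin's TreeMatch grammar builds from words and $\wedge$. The coordinates may have different distributions, and the labels may depend on coordinates that no heuristic tests.

**Problem statement.**

**Problem 1 (Precision of the Union).** Determine $W(k,\tau)$, the infimum of $\operatorname{prec}(P)$ over all corpora with independent attributes, all sets $P^*$, and all sets of accepted conjunctions of length at most $k$.

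Some assumption on the corpus is necessary.

**Lemma 1.** *On an arbitrary corpus, $b$ accepted heuristics satisfy $\operatorname{prec}(P)\ge\tau/(\tau+b\delta)$. Equality is possible with one-word heuristics.*

*Proof.* The negatives in each $C_r$ have mass at most $(\delta/\tau)\mu(Q)$, which gives the bound. For equality, take $b$ words. Give weight $\tau$ to a positive sentence containing all of them and weight $\delta$ to each of $b$ negative one-word sentences, and normalize. ∎

## 3. The Precision of the Union

We prove three inequalities that bound $W$ from below, and give one family of corpora that matches all three. Attributes are independent in Sections 3.1–3.5.

### 3.1 A Maximal Inequality

**Notation.** Let $\mathbb E_Sf=\mathbb E[f\mid X_i,\ i\in S]$. For $p>1$ or $p<0$, put
$$\rho_p=1-(1-1/p)^{p-1}\in(0,1).$$

**Lemma 2.** *For every $f>0$,*
$$\mathbb E\,\max_{S\subseteq[d]}\ \rho_p^{|S|}\,(\mathbb E_Sf)^p\ \le\ \mathbb E f^p .$$
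*For $p>1$ the same holds for $f\ge0$.*

*Proof.* Write $\rho=\rho_p$. For all $y>0$,
$$\max(1,\rho y^p)\le y^p-p(y-1).$$
Indeed, the convex function $y^p$ has tangent $1+p(y-1)$ at $y=1$. The convex function $(1-\rho)y^p$ has tangent $p(y-1)$ at $y=p/(p-1)$. Substituting $y=f/\mathbb Ef$ and taking expectations gives, on any probability space,
$$\mathbb E\max\big((\mathbb Ef)^p,\rho f^p\big)\le\mathbb Ef^p.\tag{1}$$

For $g>0$ define
$$A_ig=(\mathbb E_{[d]\setminus\{i\}}\,g^{1/p})^p,\qquad T_ig=\max(A_ig,\rho g).$$
For either sign of $p$, these operators are increasing and positively homogeneous. Applying (1) in coordinate $i$ gives $\mathbb E\,T_ig\le\mathbb Eg$. Choosing the second argument of the maximum for $i\in S$ and the first for $i\notin S$ gives
$$T_1\cdots T_d(f^p)\ge\rho^{|S|}(\mathbb E_Sf)^p$$
for every $S$. This proves the inequality. The case $f\ge0$ follows by continuity. ∎

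### 3.2 Small Error Rates

Negative exponents let us exploit a small $\delta$. For $\theta>0$ and $s>0$, put
$$u=\frac{\theta}{1+\theta},\qquad c(\theta)=-\ln\rho_{-\theta}=-\ln(1-u^{1+\theta}),\qquad \varphi(s)=\sup_{\theta>0}\,\big(c(\theta)-\theta s\big).$$
Since $u^{1+\theta}\le\min(u,1/e)$, we have $c(\theta)\le\min(\theta,1/2)$. Also $c(\theta)/\theta\to1$ as $\theta\to0$. Hence for $0<s<1$ the supremum is positive and is attained at a point where $c'(\theta)=s$. The function $\varphi$ is finite and convex, so it is continuous.

**Lemma 3.** *Let $B\subseteq[d]$, let $m\ge1$ be an integer, and let $w\ge0$. Define*
$$w'=\min_{S\subseteq B,\ |S|\le m}\mathbb E_{S\cup([d]\setminus B)}\,w .$$
*Given $\theta,a>0$, put $\Lambda=mc(\theta)+(1+\theta)\ln2$. Then some $\sigma\in[0,\Lambda/(\theta m)]$ satisfies*
$$\mu\{w'\le a\}\le\Lambda\, e^{\Lambda-\theta\sigma m}\,\mu\{w\le ae^{\sigma m}\}.$$

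*Proof.* By scaling, take $a=1$. Let $H=e^{\Lambda/\theta}$ and $f=\min(1+w,H)$. Apply Lemma 2 with $p=-\theta$ to the coordinates in $B$, and average over the others.

The maximum in Lemma 2 is at least $H^{-\theta}=e^{-\Lambda}$ everywhere, by taking $S=\emptyset$. On $\{w'\le1\}$ it is at least $e^{-mc(\theta)}2^{-\theta}=2e^{-\Lambda}$. Therefore
$$e^{-\Lambda}\mu\{w'\le1\}\le\mathbb E[f^{-\theta}-H^{-\theta}]
=\int_1^H\theta h^{-\theta-1}\mu\{f<h\}\,dh
\le\int_0^\Lambda e^{-z}\mu\{w\le e^{z/\theta}\}\,dz .$$
Choose $z$ where the last integrand is at least its average, and set $\sigma=z/(\theta m)$. ∎

### 3.3 The Novelty of a Heuristic

Darwin accepts heuristics in some order $r_1,r_2,\dots$ and prunes candidates that cover nothing new. Let $h_i$ be the mass first covered by $r_i$. We call $q_i=h_i/\mu(C_{r_i})$ the *novelty* of $r_i$. The next lemma shows that heuristics of tiny novelty contribute little in total, however many there are.

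**Lemma 4.** *For every list of conjunctions and every $\alpha\in(0,1]$,*
$$\sum_i\beta^{|r_i|}\,\mu(C_{r_i})\,q_i^{\alpha}\le\mu(P)$$
*holds with $\beta=\alpha$. If the attributes are uniform bits, it holds with $\beta=2-2^{1-\alpha}$.*

*Proof.* In both cases $0<\beta\le1$. Every $[0,1]$-valued function $z$ of one attribute satisfies
$$(\mathbb Ez)^\alpha\le\beta\,\mathbb Ez^\alpha+1-\beta.\tag{2}$$
For $\beta=\alpha$, use $x^\alpha\le\alpha x+1-\alpha$ and $z\le z^\alpha$. For a uniform bit, the left side is convex in $(z(0)^\alpha,z(1)^\alpha)$ and the right side is affine. It thus suffices to check the corners of $[0,1]^2$, where (2) follows from $2^{-\alpha}=1-\beta/2$ and $\beta\le1$.

Let $\Sigma(\mathcal L)$ denote the sum in the lemma for a list $\mathcal L$. We show $\Sigma(\mathcal L)\le1$ by induction on $d$. If $d=0$, only the first heuristic has nonzero novelty.

For $d\ge1$, we form lists on the first $d-1$ attributes. The list $\mathcal L_*$ consists of the heuristics that do not test $X_d$. For each value $v$, the list $\mathcal L_v$ consists of those compatible with $X_d=v$, with that test deleted. Write $q_{i,*}$ and $q_{i,v}$ for the novelties in these lists, and $\mu_v=\mu\{X_d=v\}$.

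If $r_i$ requires $X_d=v$, then $q_i=q_{i,v}$. Its term in $\Sigma(\mathcal L)$ is therefore $\beta\mu_v$ times its term in $\Sigma(\mathcal L_v)$.

If $r_i$ does not test $X_d$, then $q_i=\sum_v\mu_vq_{i,v}$ and $q_{i,v}\le q_{i,*}$. Applying (2) to $z(v)=q_{i,v}/q_{i,*}$ gives
$$q_i^\alpha\le\beta\sum_v\mu_vq_{i,v}^\alpha+(1-\beta)q_{i,*}^\alpha,$$
which is also true when $q_{i,*}=0$. Summing over $i$,
$$\Sigma(\mathcal L)\le\beta\sum_v\mu_v\Sigma(\mathcal L_v)+(1-\beta)\Sigma(\mathcal L_*)\le1 .$$

Finally, append the empty conjunction to $\mathcal L$. Its novelty is $1-\mu(P)$, so $\Sigma(\mathcal L)\le1-(1-\mu(P))^\alpha\le\mu(P)$. ∎

The lemma also bounds how many heuristics are worth keeping.

**Corollary 1.** *Consider a list of conjunctions of length at most $k$ over uniform bits. For an integer $n\ge2k$, let $M=n^n/(k^k(n-k)^{n-k})$. One can keep at most $M$ heuristics so that the others satisfy $\sum h_i\le2^{-n}M\mu(P)$.*

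*In particular, for fixed $\varepsilon\in(0,1)$, some $4^ke^{O(\sqrt k)}$ heuristics cover a $1-\varepsilon$ fraction of $P$. There are lists for which $4^{k-o(k)}$ are needed.*

*Proof.* Choose $\alpha$ with $2^\alpha=n/(n-k)$. Since $q_i=2^{|r_i|}h_i$, Lemma 4 reads $\sum_i(2^\alpha-1)^{|r_i|}h_i^\alpha\le\mu(P)$. Hence
$$\sum_ih_i^\alpha\le\Big(\frac{n-k}{k}\Big)^k\mu(P)=2^{-n\alpha}M\mu(P).$$
Keep the heuristics with $h_i\ge2^{-n}$. There are at most $M$ of them. The others satisfy $h_i\le2^{-n(1-\alpha)}h_i^\alpha$, which gives the first claim. By Pinsker's inequality, $2^{-n}M\le e^{-(n-2k)^2/(2n)}$, so $n=2k+O(\sqrt k)$ gives the second.

For the last claim, take all conjunctions that require $k$ of $2k$ bits to be $1$. Here $\mu(P)\ge1/2$. For a suitable constant $C$, the points with more than $k+C\sqrt k$ ones have mass at most $(1-\varepsilon)/4$. So at least $(1-\varepsilon)4^{k-1}$ other points must be covered. Each conjunction covers only $\sum_{i\le C\sqrt k}\binom ki=e^{o(k)}$ of them. ∎

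### 3.4 Corpora with Many Weak Cues

We now extend Example 1. Let $G(\ell,y)=(1+y)\ln(1+y)-y-y\ln\ell$.

**Lemma 5.** *Let $N$ be Poisson with mean $\lambda$, and let $j\ge0$ be an integer with $\Pr[N<j]<\delta$. Then*
$$W(k,\tau)\le\frac{\Pr[N\ge k+j]}{\Pr[N\ge k]}\le e^{-kG(\lambda/k,\ j/k)}.$$

*Proof.* Let each of $d$ words occur independently with probability $\lambda/d$. Call a sentence positive if it contains at least $k+j$ words, and let $R$ consist of all conjunctions of $k$ words.

The error rate of each heuristic is $\Pr[\mathrm{Bin}(d-k,\lambda/d)<j]$, which is below $\delta$ for large $d$. The union consists of the sentences with at least $k$ words. Letting $d\to\infty$ gives the first inequality.

For $i\ge k$ we have $\Pr[N=i+j]/\Pr[N=i]\le\lambda^jk!/(k+j)!$. The second inequality now follows from $\ln\frac{(k+j)!}{k!}\ge\int_k^{k+j}\ln x\,dx$. ∎

### 3.5 Matching Bounds

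**Theorem 1.**

*(a) For fixed $\tau\in(0,1)$,*
$$W(k,\tau)=(1-1/e)^{k+O(\sqrt k)}.$$

*(b) For fixed $0<s<1$,*
$$W(k,1-e^{-sk})=e^{-(\varphi(s)+o(1))k},\qquad\text{where }\varphi(s)>0.$$

*(c) For all $s>1$ and $k\ge1$,*
$$\frac{(se^{1-s})^k}{e^2\sqrt k}\le1-W(k,1-e^{-sk})\le(se^{1-s})^k .$$

*Proof of (a).* Apply Lemma 2 to the indicator of $Q$. On $C_r$ we have $\mathbb E_{S_r}\mathbf 1_Q\ge\tau$, so
$$\operatorname{prec}(P)\ge\tau^p\rho_p^{\,k}\qquad(p>1).\tag{3}$$
Since $\rho_p\ge1-e^{-1+1/p}$, the choice $p=1+\sqrt k$ gives the lower bound.

For the upper bound, use Lemma 5 with $\lambda=k/(e-1)$ and $j=\lceil\lambda-2\sqrt{\lambda/\delta}\,\rceil$, for large $k$. Chebyshev's inequality gives $\Pr[N<j]\le\delta/4$. Moreover $j/k=1/(e-1)+O(k^{-1/2})$, and $G\big(\frac1{e-1},\frac1{e-1}\big)=\ln\frac e{e-1}$.

*Proof of (b), upper bound.* Let $\theta$ attain $\varphi(s)$. Put
$$y=\frac{u^{1+\theta}}{1-u^{1+\theta}},\qquad \ell=\frac yu.$$
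Differentiating $c$ gives
$$s=c'(\theta)=y(\ln u+1/\theta)=y\ln u-y+\ell .$$
Take $\lambda=\ell k$ and $j=\lceil yk\rceil$. Markov's inequality, which is strict here, gives
$$\Pr[N<j]<u^{-yk}\,\mathbb Eu^N=e^{-sk}.$$
So Lemma 5 applies. Since $\ln(1+y)=c(\theta)$ and $(1+y)/\ell=u^{-\theta}$,
$$G(\ell,y)=c(\theta)-\theta y\ln u-y=c(\theta)-\theta s=\varphi(s).$$

*Proof of (b), lower bound.* We split the attributes into blocks and apply Lemma 3 to each, choosing its exponent adaptively.

Fix $s'\in(0,s)$ and let $\Theta=2+1/s'$. Fix an integer $n$ with $\sqrt n>\Theta/(s-s')$. Put $\eta=n^{-1/2}$ and $m=\lceil k/n\rceil$. Implied constants may depend on $s$, $s'$ and $n$ only.

*Step 1: balancing.* Assign the attributes independently and uniformly to blocks $B_1,\dots,B_n$. Call a conjunction *balanced* if it tests at most $m$ attributes in each block.

When $nm$ items are assigned, the equal split is the likeliest of at most $(nm+1)^n$ count vectors. So each conjunction is balanced with probability at least $(nm+1)^{-n}$. Fix an assignment for which the union $P'$ of the balanced members of $R$ has
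$$\mu(P')\ge(nm+1)^{-n}\mu(P).$$

Let $w_0=\mathbf 1_{\Omega\setminus Q}$, and obtain $w_i$ from $w_{i-1}$ by the operation of Lemma 3 on $B_i$. For balanced $r$, induction gives $w_i\le\mathbb E_{S_r\cup B_{i+1}\cup\dots\cup B_n}w_0$. Hence $w_n\le e^{-sk}$ on $P'$. Writing $F_i(t)=\mu\{w_i\le e^{-tm}\}$, we have
$$F_n(sk/m)\ge\mu(P'),\qquad F_0(t)=\mu(Q)\ \text{ for }t>0.$$

*Step 2: choosing the exponents.* Start from $t_n=sk/m$ and $\theta_n=\eta$. For $i=n,\dots,1$, let $\sigma_i$ be given by Lemma 3 with $w=w_{i-1}$, $\theta=\theta_i$ and $a=e^{-t_im}$. Then set
$$t_{i-1}=t_i-\sigma_i,\qquad\theta_{i-1}=\max\big(\eta,\ \theta_i+\eta(\sigma_i-s')\big).$$

Suppose $\theta_i\in[\eta,\Theta]$ and $k$ is large. The bound $c(\theta)\le\min(\theta,1/2)$ gives $0\le\sigma_i\le\min(2,1/\theta_i)$. So the exponent rises by at most $2$ in a step, and it does not rise when $\theta_i\ge1/s'$. By induction, every $\theta_i$ lies in $[\eta,\Theta]$. Lemma 3 therefore gives
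$$F_i(t_i)\le e^{m(c(\theta_i)-\theta_i\sigma_i)+O(\log k)}F_{i-1}(t_{i-1}).\tag{4}$$

*Step 3: summing.* The update implies $\eta\sum_i(\sigma_i-s')\le\theta_0-\theta_n\le\Theta$. Therefore
$$t_0\ge sk/m-s'n-\Theta\sqrt n.$$
This is positive for large $k$, because $k/m\to n$. Hence $F_0(t_0)=\mu(Q)$.

The update also implies
$$(\theta_{i-1}-\eta)^2\le(\theta_i-\eta)^2+2\eta(\theta_i-\eta)(\sigma_i-s')+4\eta^2 .$$
Summing, and using $\theta_n=\eta$ and $\sigma_i-s'\ge-1$, we get $\sum_i\theta_i(\sigma_i-s')\ge-3\eta n$. Consequently
$$\sum_i\big(c(\theta_i)-\theta_i\sigma_i\big)\le n\big(\varphi(s')+3\eta\big).$$
Multiplying the inequalities (4) yields
$$\mu(P)\le e^{k(\varphi(s')+3\eta)+O(\log k)}\mu(Q),$$
uniformly over all instances. Let $k\to\infty$, then $n\to\infty$, then $s'\to s$.

*Proof of (c).* Order $R$ arbitrarily and put $\alpha=1/s$. The negatives first covered by $r_i$ have mass at most
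$$\mu(C_{r_i})\min(q_i,\delta)\le\delta^{1-\alpha}\mu(C_{r_i})q_i^\alpha .$$
By Lemma 4, their total is at most $\delta^{1-\alpha}\alpha^{-k}\mu(P)=(se^{1-s})^k\mu(P)$.

Conversely, Lemma 5 with $j=1$ and $\lambda=sk+1$ gives
$$1-W\ge\Pr[N=k]\ge e^{-sk-1}(sk)^k/k!.$$
Now use $k!\le e\sqrt k\,(k/e)^k$. ∎

### 3.6 The TokensRegex Grammar

We now let a sentence be a sequence of $L$ tokens. A *pattern* is a string of words and operators, and it may match anywhere in the sentence. We read the operator $*$ as any sequence of tokens and $+$ as any nonempty sequence. The length of a pattern is its number of symbols. A short pattern can depend on every position, so Theorem 1 does not apply.

Let $\pi$ be a positive distribution on words. Call a corpus *$(K,k)$-regular* if every assignment of words to at most $2k$ positions has probability within a factor $K$ of its probability under $\pi^{\otimes L}$. For example, suppose a Markov chain has initial and transition probabilities within a factor $\kappa$ of $\pi$. Then it is $(\kappa^{2k},k)$-regular.

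**Theorem 2.** *On a $(K,k)$-regular corpus, accepted patterns of length at most $k$ satisfy*
$$\operatorname{prec}(P)\ge\tau^2K^{-8}2^{-10k-1}.$$
*For fixed $\tau$, there are instances with i.i.d. tokens and $\operatorname{prec}(P)\le(1-1/e)^{k/2-O(\sqrt k)}$.*

The exponential loss requires gaps. A *phrase* is a pattern without operators.

**Theorem 3.** *Suppose the tokens are i.i.d. and no word has probability above $\gamma<1$. Then accepted phrases of arbitrary lengths satisfy*
$$\operatorname{prec}(P)\ge\tau^2(1-\gamma)^2/512.$$

Both proofs appear in the Appendix.

**Discussion.** Choosing more carefully among the accepted heuristics does not always help. Take an instance with $\operatorname{prec}(P)=\varepsilon\le1/3$. Add an attribute that the grammar cannot test and that is present with probability $\varepsilon$. Make every sentence of $P$ with this attribute positive as well.

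The positives in $P$ now have mass $(2-\varepsilon)\varepsilon\mu(P)$. A set $A$ that ignores the new attribute captures at most $\varepsilon\mu(P)+\varepsilon\mu(A)$ of this mass. In the instances of Lemma 5 all positives lie in $P$, so recall $3/4$ forces $\mu(A)\ge\mu(P)/4$ and $\operatorname{prec}(A)\le8\varepsilon$.

Precision alone is easy to protect by changing the query. If the oracle judges only the sentences that a heuristic newly covers, then $P$ is a disjoint union of precise sets on every corpus. The instance above shows that this can cost recall.

## 4. Numerical Instances

We ran no experiments. Table 1 evaluates our bounds at the threshold used in [1]. The lower bounds are (3) with $p=2$ or $p=3$. The upper bounds are Lemma 5 with $\lambda=3$ and $j=2$, which is allowed because $4e^{-3}<0.2$.

| $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $W(k,0.8)\ge$ | 0.32 | 0.16 | 0.087 | 0.027 | 0.0014 |
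| $W(k,0.8)\le$ | 0.61 | 0.45 | 0.33 | 0.19 | 0.065 |

*Table 1: Worst-case precision of a union of 80%-precise conjunctions.*

Already with two-word conjunctions, most of the generated labels can be wrong. These are worst cases, and they do not contradict the good empirical results of [1]. By Lemma 1, a very small precision also requires many accepted heuristics.

## 5. Related Work

To our knowledge, Problem 1 has not been posed before. It touches three areas.

**Weak Supervision.** Darwin [1] and interactive weak supervision [3] collect feedback on individual heuristics. Karamanolakis et al. [4] find empirically that the precision of rules matters more than their coverage. Data programming [5] combines heuristics under a generative model, and adversarial methods [6] optimize against all labelings consistent with given accuracies. We instead bound what verification guarantees in terms of the length of the rules.

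**Maximal Functions.** The quantity $1/W$ is a Tauberian constant for subcubes of codimension at most $k$. Hagelstein and Parissis [7] bound such constants for rectangles as $\tau\to1$, with estimates that depend on the dimension. The Efron–Stein decomposition gives $\max_{|S|\le k}(\mathbb E_Sf)^2\le2^k\sum_Tf_T^2$, and hence $W\ge\tau^22^{-k}$. We regard this case $p=2$ of (3) as folklore. It is the best dimension-free bound we know from earlier tools, and Theorem 1 replaces its base by the optimal one.

Several of our techniques are borrowed. Iterating a maximal operator over coordinates goes back to [8]. The operation in Lemma 3 is a minimal operator in the sense of [9]. The adaptive choice of exponents is an instance of Blackwell approachability [10]. Theorem 2 adapts the second-moment argument for spread families [11] and the use of a rarest subgraph in random graph theory [12].

**Rule List Compression.** Gopalan, Meka and Reingold [13] introduced DNF sparsification. Lovett, Wu and Zhang [2] proved that, over uniform bits, a decision list of width $k$ is $\varepsilon$-approximated by a sublist of size $(2+\frac1k\log\frac1\varepsilon)^{O(k)}$. Corollary 1 uses their idea of keeping the rules with the largest $h_i$, and threshold functions also appear in their lower bounds. Lemma 4 replaces their restriction and hypercontractivity argument and yields the optimal base. Its closest relatives are Rossman's weighted bound on useful indices [14] and Tuza's set-pair inequality [15].

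## 6. Conclusion

We determined, to exponential order, what the verification of individual conjunctions guarantees about their union on independent attributes. At any fixed threshold, each condition costs a factor $1-1/e$ in the worst case, and the loss disappears only at error rates near $e^{-k}$. The optimal base for TokensRegex remains open, as does the behavior of the child and descendant operators of TreeMatch.

## References

[1] S. Galhotra, B. Golshan, W.-C. Tan. Adaptive rule discovery for labeling text data. arXiv:2005.06133.

[2] S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. arXiv:1909.10658.

[3] B. Boecking, W. Neiswanger, E. Xing, A. Dubrawski. Interactive weak supervision: learning useful heuristics for data labeling. arXiv:2012.06046.

[4] G. Karamanolakis, D. Hsu, L. Gravano. Interactive machine teaching by labeling rules and instances. arXiv:2409.05199.

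[5] A. Ratner, C. De Sa, S. Wu, D. Selsam, C. Ré. Data programming: creating large training sets, quickly. arXiv:1605.07723.

[6] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

[7] P. Hagelstein, I. Parissis. Weighted Solyanik estimates for the strong maximal function. Publ. Mat. 62, 2018.

[8] B. Jessen, J. Marcinkiewicz, A. Zygmund. Note on the differentiability of multiple integrals. Fund. Math. 25, 1935.

[9] D. Cruz-Uribe, C. J. Neugebauer. The structure of the reverse Hölder classes. Trans. AMS 347, 1995.

[10] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1956.

[11] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[12] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

[13] P. Gopalan, R. Meka, O. Reingold. DNF sparsification and a faster deterministic counting algorithm. arXiv:1205.3534.

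[14] B. Rossman. Shrinkage of decision lists and DNF formulas. arXiv:2012.05132.

[15] Z. Tuza. Inequalities for two set systems with prescribed intersections. Graphs Combin. 3, 1987.

## Appendix

### A. Proof of Theorem 2

**Notation.** We allow a further operator, $?$, which matches any single token. For a pattern $t$, let $w(t)$ be its sequence of words. Let $\Pi(t)$ be its set of *placements*, the tuples of positions that these words can occupy in a match. Let $N_t$ count the placements at which the sentence carries $w(t)$. Put
$$\nu(t)=|\Pi(t)|\,\pi(w(t)),\qquad Y_t=N_t/\nu(t),$$
where $\pi$ of a sequence is the product over its words.

For a subset $J$ of the word occurrences in $t$, the pattern $t_J$ replaces the other words by $?$. Thus $C_t\subseteq C_{t_J}$. A pattern without words has one, empty, placement.

**Counting placements.** Divide the words of $t$ into $m$ runs, separated wherever a $*$ or $+$ intervenes. Let $D$ be $L$ minus the number of symbols other than $*$. Placements correspond to shifts $0\le y_1\le\dots\le y_m\le D$ of the runs. So there are $M_m=\binom{D+m}m$ of them.

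Suppose $J$ meets $m'$ runs. Then $|\Pi(t_J)|=M_{m'}$, and a placement of $t_J$ has at most $M_{m-m'}$ extensions to $t$. Merging multisets of sizes $m'$ and $m-m'$ is at most $\binom m{m'}$-to-one, so $M_{m'}M_{m-m'}\le2^kM_m$. The number of extensions is therefore at most $2^k|\Pi(t)|/|\Pi(t_J)|$.

Now classify pairs of placements of $t$ and $t'$ by the sets $J,J'$ of occurrences that lie on shared positions. Both placements can match only if $w(t_J)=w(t'_{J'})$. In that case they do so with probability at most $K\pi(w(t))\pi(w(t'))/\pi(w(t'_{J'}))$. Fixing the placement of $t$ and counting extensions of $t'_{J'}$ gives
$$\mathbb E[Y_tY_{t'}]\le K2^k\sum_{J,J':\ w(t_J)=w(t'_{J'})}\frac1{\nu(t'_{J'})}.\tag{5}$$

**First moment.** For $r\in R$, let $\hat r$ minimize $\nu$ among the patterns $r_J$. We have $\mathbb EY_r\ge1/K$, and (5) gives $\mathbb EY_r^2\le K8^k/\nu(\hat r)$. By Cauchy–Schwarz, $\mu(C_r)\ge\nu(\hat r)/(K^38^k)$. Since $N_{\hat r}\ge1$ on $C_r$,
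$$\mathbb E[Y_{\hat r}\mathbf 1_Q]\ge\frac{\tau\mu(C_r)}{\nu(\hat r)}\ge\frac{\tau}{K^38^k}.$$
Order $R$, let $h_r$ be the mass first covered by $r$, and set $Y=\sum_rh_rY_{\hat r}$. Then
$$\mathbb E[Y\mathbf 1_Q]\ge\frac{\tau\mu(P)}{K^38^k}.$$

**Second moment.** Expand $\mathbb EY^2$ using (5). Fix $r$ and $J$, and group the pairs $(r',J')$ by the pattern $z=\hat r'_{J'}$. The words of $z$ are prescribed, so there are at most $\sum_{i\le k}4^i\le2\cdot4^k$ choices of $z$.

For each $z$, a heuristic $r'$ contributes at most once, and only if $C_{r'}\subseteq C_z$. The contributing weights $h_{r'}$ thus sum to at most $\mu(C_z)\le K\nu(z)$. There are at most $2^k$ choices of $J$, so
$$\mathbb EY^2\le2K^216^k\mu(P).$$
By Cauchy–Schwarz,
$$\mu(Q)\ge\frac{\mathbb E[Y\mathbf 1_Q]^2}{\mathbb EY^2}\ge\tau^2K^{-8}2^{-10k-1}\mu(P).$$

**An imprecise union.** Let $k'=\lceil k/2\rceil$. Take $Z$ cue words, each of probability $\lambda/(LZ)$, and one filler word. Let $N$ count the cue tokens. Let $R$ contain all patterns $v_1*\dots*v_{k'}$ of cue words, and let $P^*=\{N\ge k'+j\}$. Then $P=\{N\ge k'\}$.

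For fixed $L$ and given $N=i\ge k'$, each pattern matches with probability $\binom i{k'}Z^{-k'}(1+O(1/Z))$. So, conditionally on a match, $N-k'$ converges to $\mathrm{Bin}(L-k',\lambda/L)$ as $Z\to\infty$. Letting $L\to\infty$ reproduces the bound of Lemma 5 with $k'$ in place of $k$. Choose $\lambda$ and $j$ as in Theorem 1(a). ∎

### B. Proof of Theorem 3

We use two classical facts. Doob's inequality states that $\|\max_i\mathbb E[f\mid\mathcal F_i]\|_2\le2\|f\|_2$ for nested $\sigma$-fields. The maximal ergodic inequality states that $\|\sup_n\frac1n\sum_{i=0}^{n-1}f\circ T^i\|_2\le2\|f\|_2$ for a measure-preserving map $T$.

Let $T$ be the cyclic shift of the sentence. Let $f^*$ be the supremum, over integer intervals $I$ containing $0$, of the average of $\mathbf 1_Q\circ T^i$ over $i\in I$. Treating the indices $i\ge0$ and $i<0$ separately gives $\|f^*\|_2^2\le8\mu(Q)$. Put
$$g=\max_{a\le b}\mathbb E[f^*\mid X_a,\dots,X_b].$$
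By independence, conditioning on $X_a,\dots,X_b$ is the composition of conditioning on a prefix and on a suffix. Two applications of Doob's inequality give $\|g\|_2^2\le128\mu(Q)$.

Let $r\in R$, and define $N_r$, $Y_r$ and $\nu=\nu(r)$ as in Appendix A. Two overlapping occurrences at offset $i$ have joint probability at most $\pi(w(r))\gamma^i$. Hence $\mathbb EN_r^2\le\nu^2+\nu\frac{1+\gamma}{1-\gamma}$, and by Cauchy–Schwarz,
$$\mu(C_r)\ge\frac{\nu}{\nu+\frac{1+\gamma}{1-\gamma}}\ge\frac{1-\gamma}2\min(\nu,1).$$
If $\nu(r)>1$ for some $r\in R$, then $\mu(Q)\ge\tau(1-\gamma)/2$ and we are done.

Otherwise $\mathbb E[Y_r\mathbf 1_Q]\ge\tau(1-\gamma)/2$ for every $r\in R$. This expectation is the average, over starting positions $i$, of $\mu(Q\mid r\text{ occurs at }i)$. Suppose a sentence $x$ contains $r$ at position $i_0$. By shift invariance, the average equals
$$\mathbb E\Big[\operatorname*{avg}_i\ \mathbf 1_Q\circ T^{\,i-i_0}\ \Big|\ r\text{ occurs at }i_0\Big]\le g(x).$$
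So $g\ge\tau(1-\gamma)/2$ on $P$, and $\tau^2(1-\gamma)^2\mu(P)/4\le128\mu(Q)$. ∎
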